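\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ddq}{\textsc{ddq}}
\newcommand{\mdp}{\textsc{mdp}}
\newcommand{\pac}{\textsc{pac}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\sfa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\sfc}{\mathsf{c}}

\title{The Exact Sample Complexity of a Hybrid\\ PAC Reinforcement Learning Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the worst-case sample complexity of Dyna-Delayed Q-learning (\ddq), the hybrid of Delayed Q-learning and R-max proposed by Zehfroosh and Tanner. With $S$ states, $A$ actions and the best choice of sampling and update thresholds, it is $\widetilde\Theta\big(SA/(\eps^3(1-\gamma)^5)\big)$. At high confidence the upper and lower bounds agree up to an absolute constant. Delayed Q-learning alone attains this rate, which improves its known bound $\widetilde O\big(SA/(\eps^4(1-\gamma)^8)\big)$ and shows that the model-based updates of \ddq{} bring no worst-case gain. The lower bound rests on a four-state example in which a model-free update leaves a planned value permanently out of date.
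\end{abstract}

\section{Introduction}

A reinforcement learning algorithm is probably approximately correct (\pac) if, with probability $1-\delta$, it is $\eps$-optimal on all but a bounded number of timesteps. There are two classical designs for a Markov decision process (\mdp) with $S$ states, $A$ actions and horizon $H=1/(1-\gamma)$. The model-based R-max \cite{rmax} has the bound $\widetilde O(S^2AH^6/\eps^3)$ \cite{kakade,sll}. The model-free Delayed Q-learning has the bound $\widetilde O(SAH^8/\eps^4)$ \cite{dql,sll}. Neither expression dominates the other.

Zehfroosh and Tanner \cite{zt} run both update rules on one table. Their \ddq{} algorithm attempts a model-free update after a batch of $m_1$ samples of a state-action pair, and it solves its empirical model when a pair has been sampled $m_2$ times. They state the bound $\widetilde O(\min\{S^2AH^8/\eps^3,\,SAH^8/\eps^4\})$. In their experiments \ddq{} needs fewer samples than either parent, than Mormax \cite{mormax}, and than UCB Q-learning \cite{dong}.

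This raises the question of how much a sharper analysis or a better tuning could gain. The hybrid has an option that neither parent has. It could use short batches and a coarse update threshold to discard very bad actions cheaply, and leave the fine comparisons to the model. A lower bound for each parent says nothing about such tunings.

The known lower bounds do not settle the question. Every algorithm needs $\Omega(SAH^3/\eps^2)$ timesteps \cite{lh}, and another algorithm attains this rate up to logarithms when $\eps$ is very small \cite{zzj}. The closest earlier result is due to Dong et al.\ \cite[Theorem~2]{dong}. They show that Delayed Q-learning, with its prescribed parameters, needs $\Omega(\eps^{-3}/\ln(1/\delta))$ timesteps on an \mdp{} of constant size. That leaves open the exponent of $\eps$, the dependence on $H$, and the effect of retuning. Matching algorithm-specific bounds are known for ordinary Q-learning with a generative model \cite{li}, where exploration plays no role.

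Here the question is answered for the whole family. Up to logarithmic factors, the results are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Algorithm & Earlier upper bound & Upper and lower bound here\\
\midrule
\ddq, tuned as in \cite{zt} & $\min\{S^2AH^8/\eps^3,\ SAH^8/\eps^4\}$ & $SAH^6/\eps^3$\\
\ddq, best tuning & the same & $SAH^5/\eps^3$\\
Delayed Q-learning, best tuning & $SAH^8/\eps^4$ & $SAH^5/\eps^3$\\
\bottomrule
\end{tabular}
\end{center}
The new bound for Delayed Q-learning is below the known bound for R-max. For $\eps\gg H^{-1/2}$ it is also below $SAH^{5.5}/\eps^2$, the bound that \cite{zzj} gives for the full range of $\eps$. For $\eps\ll1/H$, on the other hand, no tuning of \ddq{} matches the guarantee $\widetilde O(SAH^6/\eps^2)$ of Mormax. The coarse-then-fine tuning fails outright: it is not \pac, even when $m_2$ is so large that R-max alone would be. The same mechanism refutes Lemma~8 of \cite{zt}. The upper bound below does not use that lemma, and it implies the main theorem of \cite{zt}.

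Several ingredients are borrowed. Counting mistakes through clipped Bellman residuals follows \cite{zzj}, and charging residuals to the decrease of a monotone table follows \cite{efroni}. Saving a factor $H$ through variances goes back to \cite{azar,lh}. The examples use the leaking self-loop of \cite{azar}, the waiting state of \cite{lh}, and the rarely reached decision of \cite{dong}. The main new construction is that of Lemma~\ref{stale}, which concerns the interaction of the two update rules.

Section~\ref{pre} fixes notation and Section~\ref{alg} describes the algorithm. Section~\ref{up} proves the upper bound. Section~\ref{low} proves the lower bound and ends with the main result, Theorem~\ref{main}. The proofs of the lemmas are collected in the Appendix.

\section{Technical Preliminaries}\label{pre}

We consider \mdp s with at most $S$ states and at most $A$ actions available at each state. The available actions may depend on the state. Rewards $R(s,a)\in[0,1]$ are deterministic, the discount factor is $\gamma$, and $H=1/(1-\gamma)$. For a function $f$ on states, $P_{s,a}f$ and $\Var_{s,a}f$ are the mean and variance of $f$ at the successor of $(s,a)$. Subscripts are dropped when the pair is clear. The value of a stationary policy $\pi$ is $v^\pi$, the optimal value is $v^*$, and $x_+=\max\{x,0\}$.

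A \emph{play} of a pair is a timestep at which it is executed, and its \emph{outcome} is the next state. The outcomes of each pair may be regarded as an i.i.d.\ sequence drawn in advance. Let $\E_t$ denote expectation given the history up to the state $s_t$, and let $r_t=R(s_t,a_t)$. As in \cite{sll,zt}, the value of the algorithm at time $t$ is that of its non-stationary policy,
\[
V_t=\E_t\sum_{k\ge0}\gamma^kr_{t+k}.
\]

\begin{definition}
Timestep $t$ is a \emph{mistake} if $V_t<v^*(s_t)-\eps$. Let $N$ be the number of mistakes. The \emph{sample complexity} of an algorithm is the least $n\le\infty$ such that $\Pr(N>n)\le\delta$ for every \mdp{} as above and every initial state.
\end{definition}

Two elementary facts will be used to show that a tuning fails.

\begin{lemma}\label{binom}
Let $K$ be binomial with parameters $m$ and $p\in(0,1/2]$, and let $\xi=K/(mp)$. For $u\ge0$,
\[
\Pr\big(\xi\le(1-u)_+\big)\ge\tfrac1{16}e^{-2mpu^2},\qquad
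\Pr(\xi>1+u)\le e^{-mp\min\{u,u^2\}/3}.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{Abinom}. \end{proof}

\begin{lemma}\label{forever}
Let $\pi$ be a stationary policy and $s$ a state with $v^\pi(s)<v^*(s)-\eps$. Almost surely, a run that follows $\pi$ from some time on and visits $s$ infinitely often has $N=\infty$.
\end{lemma}
\begin{proof} See Appendix~\ref{Aforever}. \end{proof}

\section{DDQ Algorithm}\label{alg}

This section restates Algorithm~1 of \cite{zt}, whose parameters are $m_1,m_2\in\mathbb N$ and $\eps_1,\eps_2>0$. The algorithm keeps a table $Q$, initially equal to $H$. Let $Q_t$ be the table at the start of timestep $t$, and $v_t(s)=\max_aQ_t(s,a)$. The action $a_t$ maximizes $Q_t(s_t,\cdot)$. We allow ties to be broken by any rule, which may be randomized and may depend on the history. After each transition two kinds of update are considered, in the following order.

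\begin{itemize}
\item \emph{Type 1.} Plays of a pair $(s,a)$ are collected in \emph{batches} of $m_1$ consecutive plays. The \emph{target} of a batch is the average of $r_t+\gamma v_t(s_{t+1})$ over its plays. When the batch ends, the update succeeds if $Q(s,a)-\text{target}\ge2\eps_1$. In that case $Q(s,a)$ becomes $\text{target}+\eps_1$.
\item \emph{Type 2.} At the $m_2$-th play of a pair, a \emph{model resolution} takes place. The algorithm copies $Q$ and performs $J$ sweeps of value iteration on the copy, where $J$ is $H\ln(H/\eps_2)$ rounded to an integer. A sweep backs up the pairs played at least $m_2$ times, using the empirical distribution of all their outcomes so far. Then $Q$ becomes the entrywise minimum of itself and the copy.
\end{itemize}

A timestep is \emph{successful} if it contains a successful type-1 update or a resolution. The first play of a pair opens a batch. After a batch ends, a play of the pair opens a new one if there has been a successful timestep at or after the start of the previous batch. Otherwise the play is \emph{idle} and belongs to no batch. This is the effect of the \textsf{learn} flags in \cite{zt}.

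The choice $m_2=\infty$ gives Delayed Q-learning. The choice $\eps_1=H$ disables type-1 updates and gives the R-max end of the family. Put $\kappa=SA(1+H/\eps_1)$.

\begin{lemma}\label{mech}
Every run has the following properties.
\begin{enumerate}
\item[(i)] The entries of $Q$ are nonincreasing and lie in $[0,H]$.
\item[(ii)] If consecutive batches of a pair start at $t$ and $t'$, then $[t,t')$ contains a successful timestep. Each pair has at most $\kappa+1$ batches.
\item[(iii)] After a batch of $(s,a)$ ends, $Q(s,a)<\text{target}+2\eps_1$. At an idle play, the table is the same as at the start of the pair's latest batch.
\item[(iv)] After $2m_1$ plays of $(s,a)$ from time $t$ on, $Q(s,a)<R(s,a)+\gamma\max_{s'}v_t(s')+2\eps_1$, where $s'$ ranges over the possible outcomes of $(s,a)$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{Amech}. \end{proof}

A type-1 update does not trigger a resolution. A planned value can therefore outlive the entry from which it was computed.

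\begin{example}\label{ex}
Let $H\ge2$, $\eps_1\le1/(H+1)$, $\eps_2=\eps_1/3$ and $m_1<m_2$. Take one state with two actions $\sfa$ and $\sfb$, with rewards $1-\eps_1$ and $0$. Break ties in favor of $\sfa$.

The first batch of $\sfa$ fails. So $\sfa$ is played $m_2$ times, and the resolution sets $Q(\sfa)=H-\eps_1$. Next $\sfb$ is played $m_1$ times and falls to $H-1+\eps_1$. The next target of $\sfa$ is only $\gamma\eps_1$ below $Q(\sfa)$, so the table never changes again.

In the \mdp{} in which $\sfb$ is fixed at its stored value, the optimal value of $\sfa$ is $H-H\eps_1$. The entry $Q(\sfa)$ exceeds this by $(H-1)\eps_1$, whereas \cite[Lemma~8]{zt} asserts an excess of at most $2\eps_2=2\eps_1/3$.
\end{example}

\section{PAC Analysis of DDQ Algorithm}\label{up}

The analyses in \cite{dql,zt} charge every play of an inaccurate pair as if its Bellman residual were as large as possible. But a large residual is soon followed by a large decrease of the table, so the residuals can be summed directly. A slightly convex transform of the values absorbs the variance of the targets.

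In this section $\eps\in(0,H)$, $\delta\in(0,1)$, $\eps_2$ is arbitrary, and
\begin{equation}\label{tune}
\eps_1\le\frac{\eps}{12H},\qquad
m_1\ge\frac{576H^3}{\eps^2}\ln\frac{8SA(1+\kappa)}{\delta},\qquad
\infty\ge m_2\ge\frac{576H^3}{\eps^2}\ln\frac{8SA}{\delta}.
\end{equation}
Unlike the condition in \cite{zt}, the one on $m_2$ has no factor $S$. Define
\[
\theta=\frac{\eps}{24H^2},\qquad \Phi(x)=x+2\theta x^2,\qquad \phi_t(s)=\Phi(v_t(s)).
\]
On $[0,H]$ the map $\Phi$ is increasing, convex and $2$-Lipschitz, and $x\le\Phi(x)\le x+\eps/12\le2H$.

\begin{lemma}\label{good}
Under \eqref{tune}, the following hold together with probability at least $1-\delta/2$.
\begin{description}
\item[optimism:] $v_t\ge v^*-\eps/6$ for all $t$.
\item[accuracy:] If a batch of $(s,a)$ starts at $b$ and ends at $e$, then
\[
\Phi(Q_{e+1}(s,a))\le R(s,a)+\gamma P_{s,a}\phi_b+\frac{\eps}{2H}.
\]
\end{description}
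\end{lemma}
\begin{proof} See Appendix~\ref{Agood}. \end{proof}

The next lemma passes from residuals to values without losing a logarithmic factor.

\begin{lemma}\label{mart}
Let $Y_t\in[0,2H]$ be determined by the history up to $s_t$, and $Z_t\in[0,4H]$ by the history up to $s_{t+1}$. Suppose that $Y_t\le\E_t[Z_t+\gamma Y_{t+1}]$ for all $t$. With probability at least $1-\delta/2$,
\[
\sum_tY_t\le8H\sum_tZ_t+32H^2\ln(4/\delta).
\]
\end{lemma}
\begin{proof} See Appendix~\ref{Amart}. \end{proof}

\begin{theorem}\label{upper}
Under \eqref{tune}, the sample complexity of \ddq{} is at most $243\,SAm_1H^2/\eps$.
\end{theorem}

\begin{proof}
Define
\begin{align*}
x_t&=\big(\phi_t(s_t)-r_t-\gamma P_{s_t,a_t}\phi_t-\eps/(2H)\big)_+,\\
Z_t&=x_t+\phi_t(s_{t+1})-\phi_{t+1}(s_{t+1}),\\
Y_t&=\big(\phi_t(s_t)-V_t-\eps/2\big)_+.
\end{align*}
These definitions give $\phi_t(s_t)\le\E_t[r_t+\gamma\phi_{t+1}(s_{t+1})+Z_t]+\eps/(2H)$. Subtracting $V_t=\E_t[r_t+\gamma V_{t+1}]$ and $\eps/2=\eps/(2H)+\gamma\eps/2$ verifies the hypothesis of Lemma~\ref{mart}. With probability at least $1-\delta$, the conclusions of Lemmas~\ref{good} and~\ref{mart} both hold. Assume that they do.

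Fix a pair $(s,a)$, and let its $j$-th batch start at $b_j$ and end at $e_j$. At each play $t$ of the pair, $\phi_t(s_t)=\Phi(Q_t(s,a))$. At an idle play, accuracy and Lemma~\ref{mech}(iii) give $x_t=0$. Suppose that $t$ belongs to batch $j$ and that batch $j+1$ is completed. Since $\phi_{b_{j+1}}\le\phi_t$, accuracy for batch $j+1$ gives
\[
x_t\le\Phi\big(Q_{b_j}(s,a)\big)-\Phi\big(Q_{e_{j+1}+1}(s,a)\big).
\]
By monotonicity, the right side sums to at most $2H$ over odd $j$, and likewise over even $j$. These plays therefore contribute at most $4m_1H$. At most $2m_1$ other plays remain, and each contributes at most $2H$. Hence $\sum_tx_t\le8SAm_1H$.

Each $\phi_t(s)$ decreases by at most $2H$ in total, so $\sum_tZ_t\le10SAm_1H$. Since $m_1\ge32\ln(4/\delta)$, Lemma~\ref{mart} gives $\sum_tY_t\le81SAm_1H^2$. By optimism, every mistake has $Y_t\ge\eps-\eps/6-\eps/2=\eps/3$. The bound follows.
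\end{proof}

The accuracy called $4\eps$ in \cite{zt} is called $\eps$ here. In the present notation, the tuning of \cite{zt} has $\eps_1=\eps/(12H)$, $\eps_2=\eps/(36H)$ and $m_1=\widetilde\Theta(H^4/\eps^2)$, and it satisfies \eqref{tune}. Theorem~\ref{upper} bounds its sample complexity by $\widetilde O(SAH^6/\eps^3)$. This is below both terms of the minimum in \cite[Theorem~2]{zt}, so that theorem holds despite Example~\ref{ex}.

\section{Lower Bound for DDQ Algorithm}\label{low}

Throughout this section,
\begin{equation}\label{range}
S\ge4,\qquad A\ge3,\qquad H\ge10^4,\qquad \eps\le10^{-10}H.
\end{equation}
The constants have not been optimized.

\begin{definition}
A \emph{tuning} consists of $m_1,m_2,\eps_1,\eps_2$ and a tie-breaking rule, all of which may depend on $S,A,\gamma,\eps,\delta$. It is \emph{admissible} if either $m_2<\infty$ and $\eps_2\le\eps/H$, or $m_2=\infty$ and $\eps_1\le\eps/H$.
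\end{definition}

For the hybrid, admissibility places no restriction on $m_1$, $m_2$ or $\eps_1$. It asks only that value iteration be run to the usual accuracy, as it is in \cite{zt}. We use it in the form
\begin{equation}\label{sweeps}
\gamma^JH\le2\eps/H.
\end{equation}
For Delayed Q-learning the excluded tunings are degenerate. If $\eps_1>\eps/H$, two self-loops with rewards $1$ and $1-2\eps/H$ are never updated, so any fixed tie order fails on one of their two labelings. All tunings below are admissible.

The examples are built from \emph{traps}. A trap is a state with one action, of some reward $r$. It exits to a specified state with probability $\eta$ and otherwise stays put. The number $\eta>0$ is chosen last and is as small as needed. As $\eta\to0$, the value of a trap tends to $rH$ under every policy.

During the first stay in a trap, its entry $q$ evolves deterministically. If the stay is long enough, the plays become permanently idle, and Lemma~\ref{mech}(iii) gives $q<r+\gamma q+2\eps_1$. If $m_2<\infty$, a long stay also includes the trap's $m_2$-th play. So after a number of steps that does not depend on $\eta$, the trap can trigger no further resolution and satisfies
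\begin{equation}\label{warm}
q-(r+\gamma q)<2\eps_1,\qquad q\le rH+2\eps .
\end{equation}
The second inequality follows from \eqref{sweeps} if $m_2<\infty$, and from the first if $m_2=\infty$. Both persist, since $q$ is nonincreasing.

When a run begins by passing through one or two traps, the \emph{warm-up} is the event that each of these first stays lasts that long. For small $\eta$ it has probability at least $1/2$. It is independent of the outcomes of all other pairs.

The first lemma shows that each sample collected before the first update of a pair can cost order $H^2/\eps$ mistakes.

\begin{lemma}\label{cost}
Let $m=\min\{m_1,m_2\}$ if $\eps_1\le10^{-5}H$, and $m=m_2$ otherwise. There is an \mdp{} on which $N>c\,SAmH^2/\eps$ with probability at least $2^{-25}$, where $c>0$ is an absolute constant.
\end{lemma}
\begin{proof} See Appendix~\ref{Acost}. \end{proof}

It remains to show that $m$ cannot be small. The next lemma treats tunings in which the model-based rule dominates.

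\begin{lemma}\label{model}
If $m_2\le5m_1$ or $\eps_1>10^{-5}H$, there is a two-state \mdp{} on which
\[
\Pr(N=\infty)\ge\tfrac1{16}\exp\big(-18000\,m_2\eps^2/H^3\big).
\]
\end{lemma}
\begin{proof} See Appendix~\ref{Amodel}. \end{proof}

For the other tunings put $\Delta=4(\eps+\eps_1)$. Very short batches can discard an optimal action by chance.

\begin{lemma}\label{short}
If $\eps_1\le10^{-5}H$ and $m_1\le H^2/\Delta^2$, there is a three-state \mdp{} on which $\Pr(N=\infty)\ge e^{-20}$.
\end{lemma}
\begin{proof} See Appendix~\ref{Ashort}. \end{proof}

The remaining case contains the coarse-then-fine tunings. Here a decoy action holds up the value of a suboptimal action during the last resolution. The decoy can then be removed by type-1 updates, and the model is never consulted again.

\begin{lemma}\label{stale}
If $\eps_1\le10^{-5}H$, $m_1\ge H^2/\Delta^2$ and $m_2>5m_1$, there is a four-state \mdp{} on which
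\[
\Pr(N=\infty)\ge\exp\left(-78-\frac{52\,m_1}{H}\Big(\frac{256\eps}{H}-\frac{\eps_1}{2}\Big)_+^2\right).
\]
\end{lemma}
\begin{proof} See Appendix~\ref{Astale}. \end{proof}

This bound does not involve $m_2$. In particular, suppose that $512\eps/H\le\eps_1\le10^{-5}H$ and $m_2>5m_1$. By Lemmas~\ref{short} and~\ref{stale}, on some \mdp{} \ddq{} makes infinitely many mistakes with probability at least an absolute constant, however large $m_1$ and $m_2$ are. The main result now follows.

\begin{theorem}\label{main}
There are absolute constants $c_1,c_2>0$ such that the following holds under \eqref{range} for $\delta\le e^{-160}$. Every admissible tuning of \ddq{} has sample complexity at least
\[
c_1\,\frac{SA}{\eps^3(1-\gamma)^5}\,\ln\frac1\delta .
\]
There are admissible tunings, one with $m_2=m_1$ and one with $m_2=\infty$, whose sample complexity is at most
\[
c_2\,\frac{SA}{\eps^3(1-\gamma)^5}\,\ln\frac{SA}{\eps\delta(1-\gamma)^2}.
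\]
The two bounds agree up to an absolute constant when $\delta\le\eps(1-\gamma)^2/(SA)$.
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem~\ref{upper} with $\eps_1=\eps_2=\eps/(12H)$ and the least $m_1$ allowed by \eqref{tune}.

For the lower bound, we may assume that the sample complexity is finite. Then $\Pr(N=\infty)\le\delta$ on every \mdp. Let $m$ be as in Lemma~\ref{cost}.

If $m_2\le5m_1$ or $\eps_1>10^{-5}H$, Lemma~\ref{model} gives
\[
m\ge\frac{m_2}{5}\ge\frac{H^3}{90000\,\eps^2}\ln\frac1{16\delta}.
\]
Otherwise $m=m_1$. Lemma~\ref{short} forces $m_1>H^2/\Delta^2$, so Lemma~\ref{stale} applies and gives
\[
m\ge\frac{H^3}{52\cdot256^2\,\eps^2}\Big(\ln\frac1\delta-78\Big).
\]
In both cases $m=\Omega(H^3\eps^{-2}\ln(1/\delta))$. Since $\delta<2^{-25}$, Lemma~\ref{cost} completes the proof.
\end{proof}

The tuning of \cite{zt} is admissible and has $m=\Omega(H^4/\eps^2)$. By Lemma~\ref{cost} and Theorem~\ref{upper}, its sample complexity in the range of Theorem~\ref{main} is $\widetilde\Theta(SAH^6/\eps^3)$.

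\section{Conclusion}

The guarantee of \ddq{} can be improved to $SA/(\eps^3(1-\gamma)^5)$ times a logarithm, and no admissible tuning does better. Its model-free parent already has this rate. The advantages observed in \cite{zt} therefore concern particular instances or constant factors. To improve the worst case one has to change the update rules. Lemma~\ref{stale} identifies the obstacle in the present rules: planned values are not recomputed after a model-free update.

\appendix

\section{Proof of Lemma~\ref{binom}}\label{Abinom}

The second inequality is the Chernoff bound. For the first we may assume $u\le1$. Let $p'=(1-u)p$ and $E=\{K\le mp'\}$, and let $\Pr'$ be the law with $p$ replaced by $p'$.

A binomial variable with $m$ trials and success probability greater than $1/m$ is at least its mean with probability greater than $1/4$ \cite{gm}. Applied to $m-K$, this gives $\Pr'(E)\ge1/4$ for $m\ge3$. For $m\le2$ we have $\Pr'(E)\ge\Pr'(K=0)\ge1/4$.

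The likelihood ratio of $\Pr'$ to $\Pr$ has second moment $(1+pu^2/(1-p))^m\le e^{2mpu^2}$. The Cauchy--Schwarz inequality gives $1/16\le\Pr(E)\,e^{2mpu^2}$.

\section{Proof of Lemma~\ref{forever}}\label{Aforever}

Let $E_k$ be the event that $a_t=\pi(s_t)$ for all $t\ge k$. Coupling the algorithm with $\pi$ until they first differ gives $|V_t-v^\pi(s_t)|\le H(1-\E_t\mathbf 1_{E_k})$ for $t\ge k$. By L\'evy's zero-one law, the right side tends to zero almost surely on $E_k$. So on $E_k$ every sufficiently late visit to $s$ is a mistake. Take the union over $k$.

\section{Proof of Lemma~\ref{mech}}\label{Amech}

Part (i) and the first claims of (ii) and (iii) follow directly from the update rules. Each pair has at most $H/\eps_1$ successful type-1 updates and triggers at most one resolution. Hence there are at most $\kappa$ successful timesteps, as in \cite[Lemma~1]{zt}, which completes (ii). The table changes only at successful timesteps, which completes (iii).

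For (iv), if none of the $2m_1$ plays is idle, they contain a whole batch. If one is idle, the latest batch used the table in force at that play. In either case some completed batch used only values bounded by $v_t$, and (iii) applies.

\section{Proof of Lemma~\ref{good}}\label{Agood}

Let $r\in[0,1]$, and let $f$ take values in $[0,H]$. Write $r+\gamma Pf=(1-\gamma)Hr+\gamma Pf$. Convexity and the identity $\Phi(Pf)=P\Phi(f)-2\theta\Var f$ give
\begin{equation}\label{convex}
\Phi(r+\gamma Pf)\le r+2\theta H+\gamma\big(P\Phi(f)-2\theta\Var f\big).
\end{equation}

Let $\widehat P_n$ be the empirical distribution of the first $n$ terms of an i.i.d.\ sequence of outcomes. Suppose that $\lambda>0$ and $\lambda|f-Pf|\le1$. We use $e^x\le1+x+x^2$ for $|x|\le1$, and Ville's maximal inequality for nonnegative supermartingales. For either fixed sign they give, with probability at least $1-e^{-L}$,
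\[
\pm(\widehat P_nf-Pf)\le\lambda\Var f+\frac{L}{\lambda n}\quad\text{for all }n.
\]
Apply this with $(f,\lambda)=(\Phi(v^*),\theta/2)$, noting that $\Var\Phi(v^*)\le4\Var v^*$. Apply it also with $(f,\lambda)=(v_b,\theta)$, conditionally on the history at the start $b$ of a batch. For $n\ge L/(\theta^2H)=576H^3L/\eps^2$ the results are
\begin{align}
\widehat P\Phi(v^*)&\ge P\Phi(v^*)-2\theta\Var v^*-2\theta H,\label{c1}\\
\widehat Pv_b&\le Pv_b+\theta\Var v_b+\theta H.\label{c2}
\end{align}
There are at most $SA(\kappa+1)$ batches. By \eqref{tune}, both inequalities hold for all completed batches, except with probability $\delta/4$. Also \eqref{c1} holds for the first $n$ outcomes of every pair and all $n\ge m_2$, except with probability $\delta/8$. Assume all of these.

\emph{Optimism.} Let $\pi^*$ be an optimal policy and let $\underline v=\Phi(v^*)-4\theta H^2$. Then $v^*-\eps/6\le\underline v\le H$. For $a=\pi^*(s)$, inequalities \eqref{convex} and \eqref{c1} give
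\[
\Phi(v^*(s))\le R(s,a)+\gamma\widehat P\Phi(v^*)+4\theta H,
\quad\text{that is,}\quad
\underline v(s)\le R(s,a)+\gamma\widehat P\underline v.
\]
This holds for every empirical distribution $\widehat P$ that the algorithm uses for the pair. Consider the property that $Q(s,\pi^*(s))\ge\underline v(s)$ for all $s$. It holds initially. It is preserved by each type-1 update, by each backup of the copy in a resolution, and by entrywise minima. Hence $v_t\ge\underline v$ for all $t$.

\emph{Accuracy.} Lemma~\ref{mech}(i), Lemma~\ref{mech}(iii) and \eqref{c2} give
\[
Q_{e+1}(s,a)\le R(s,a)+\gamma Pv_b+\gamma\theta\Var v_b+\theta H+2\eps_1.
\]
Since $\Phi$ is increasing and $2$-Lipschitz on $[0,H]$,
\[
\Phi(Q_{e+1}(s,a))\le\Phi\big(R(s,a)+\gamma Pv_b\big)+2\gamma\theta\Var v_b+2\theta H+4\eps_1 .
\]
Substituting \eqref{convex} cancels the variance. What remains is $R(s,a)+\gamma P\phi_b+4\theta H+4\eps_1$, and $4\theta H+4\eps_1\le\eps/(2H)$.

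\section{Proof of Lemma~\ref{mart}}\label{Amart}

Multiply the hypothesis by $1+1/H$. Since $\gamma(1+1/H)\le1$, this gives $\E_t[2Z_t+Y_{t+1}]\ge Y_t+Y_t/H$. Let $\lambda=1/(32H)$, so that $4\lambda Z_t\le1/2$ and $\lambda Y_t\le1/2$. Then
\begin{align*}
\E_t\big[(1-4\lambda Z_t)(1-\lambda Y_{t+1})\big]
&\le1-\lambda\E_t[2Z_t+Y_{t+1}]\\
&\le1-\lambda Y_t-\lambda Y_t/H\le(1-\lambda Y_t)e^{-\lambda Y_t/H}.
\end{align*}
Therefore $(1-\lambda Y_t)\prod_{k<t}(1-4\lambda Z_k)e^{\lambda Y_k/H}$ is a nonnegative supermartingale with initial value at most $1$. With probability at least $1-\delta/2$ it never exceeds $2/\delta$. Taking logarithms, and using $-\ln(1-x)\le2x$ on $[0,1/2]$, gives
\[
\frac\lambda H\sum_{k<t}Y_k\le\ln\frac4\delta+8\lambda\sum_{k<t}Z_k\quad\text{for all }t.
\]
Multiply by $H/\lambda$ and let $t\to\infty$.

\section{Proof of Lemma~\ref{cost}}\label{Acost}

Let $\alpha=1$ if $\eps_1\le10^{-5}H$, and $\alpha=10^{-5}$ otherwise. Put $k=S-3$ and $\rho=1024\eps/(\alpha H^2)$. By \eqref{range}, $\rho H\le1/64$.

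The run starts in a trap $h$, which exits to a trap $g$, which exits to a waiting state $w$. The only action at $w$ moves with probability $\rho$ to a uniformly chosen decision state among $y_1,\dots,y_k$, and otherwise stays. Each $y_i$ has one good action, leading to $g$, and $A-1$ bad actions, leading to $h$. The reward at $g$ is $1-\alpha/2$, and all other rewards are $1-\alpha$. A bad action loses $G=\gamma(v^*(g)-v^*(h))$. For small $\eta$ we have $\alpha H/4\le G\le\alpha H$, and so
\[
256\eps\le\rho HG\le1024\eps .
\]

\emph{Bad decisions.} On the warm-up, each entry at $y_i$ equals $H$ until the $m$-th play of its pair, and is smaller afterwards. To see this, note that a resolution lowers the entry, because its reward is less than $1$. If $\alpha=1$, a first batch also lowers it, since its target is at most $H/2+2\eps$. If $\alpha<1$, all entries and targets are at least $(1-\alpha)H>H-2\eps_1$, so no type-1 update succeeds.

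It follows that the first $Am$ visits to $y_i$ use each action exactly $m$ times. Consider the first $n=4kAm$ decisions. By Chebyshev's inequality, a given $y_i$ receives at least $Am$ of them with probability at least $1/2$, independently of the warm-up. So the expected number of bad decisions among them is at least $k(A-1)m/4\ge n/32$.

\emph{Mistakes while waiting.} The Bellman equation gives
\[
D_t:=v^*(s_t)-V_t=G\,\E_t\sum_{j\ge0}\gamma^j\mathbf 1\{a_{t+j}\text{ is bad}\}.
\]
Let $W_i$ be the length of the $i$-th stay at $w$. It is geometric with mean $1/\rho$, and $\E\gamma^{W_i}\le\rho H$. Let $\mathcal T$ be the set of timesteps in the first $n$ stays.

For $t\in\mathcal T$, the next decision contributes at most $\rho HG$ to $D_t$. Later decisions require an exit from $g$, and contribute at most $\eta H^2G$. Thus $D_t\le2048\eps$ for small $\eta$. In the other direction, keeping only the next decision gives
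\begin{align*}
\E\sum_{t\in\mathcal T}D_t
&\ge G\gamma H\,\E\sum_{i\le n}\mathbf 1\{\text{decision $i$ is bad}\}(1-\gamma^{W_i})\\
&\ge G\gamma H\Big(\frac n{32}-n\rho H\Big)\ge\frac{GHn}{128}\ge\frac{2\eps n}{\rho}.
\end{align*}

Let $N'$ count the mistakes in $\mathcal T$. Then $\sum_{t\in\mathcal T}D_t\le\eps|\mathcal T|+2048\eps N'$ and $\E|\mathcal T|=n/\rho$. Hence $\E N'\ge2^{-11}n/\rho$. Also $\E N'^2\le\E|\mathcal T|^2\le2(n/\rho)^2$. By the Paley--Zygmund inequality, with probability at least $2^{-25}$,
\[
N'>2^{-12}n/\rho=2^{-20}\alpha kAmH^2/\eps .
\]
Finally, $k\ge S/4$ and $\alpha\ge10^{-5}$.

\section{Proof of Lemma~\ref{model}}\label{Amodel}

The hypothesis and admissibility imply $m_2<\infty$. Put $p=9/(\gamma H)\le10/H$ and $\ell=0.9H-2\eps$. The states are the initial state $y$ and a trap $g$ of reward $1$, which exits to $y$. There are two actions at $y$.
\begin{itemize}
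\item Action $\sfa$ has reward $0$. It moves to $g$ with probability $p$ and otherwise stays.
\item Action $\sfc$ has reward $\ell/H$ and stays.
\end{itemize}
Always playing $\sfc$ has value $\ell$. The value of always playing $\sfa$ tends to $0.9H$ as $\eta\to0$. So by Lemma~\ref{forever} it suffices to show that $\sfa$ is played finitely often with the stated probability. Induction on the updates shows that $Q(y,\sfc)\ge\ell$ at all times.

Let $\xi p$ be the fraction of the first $m_2$ outcomes of $\sfa$ that equal $g$. By Lemma~\ref{binom}, the event $\xi\le1-30\eps/H$ has at least the stated probability. Suppose that it occurs and that $\sfa$ is played infinitely often.

A target of $\sfc$ lies at most $1-\ell/H<0.11$ below $Q(y,\sfc)$. If $\eps_1>10^{-5}H\ge0.1$, no type-1 update of $\sfc$ succeeds. If $m_2\le5m_1$, at most four succeed before its $m_2$-th play. In both cases $Q(y,\sfc)>H-1$ until that play. On the other hand, $Q(y,\sfa)\le\gamma H=H-1$ after the $m_2$-th play of $\sfa$. So $\sfc$ is played $m_2$ times before $\sfa$ is played $m_2+1$ times. The later of the two resolutions triggered by these pairs therefore backs up both of them, and it uses exactly $m_2$ outcomes of $\sfa$.

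In that resolution, suppose that the copy gives $y$ a value at most $\ell+d$, where $d\ge0$. A backup of $\sfc$ gives at most $\ell+\gamma d$. A backup of $\sfa$ gives at most
\[
\gamma(1-\xi p)\ell+\gamma\xi pH+\gamma d
\le\ell-0.9(1-\xi)+\frac{20\eps}H+\gamma d
\le\ell-\frac{7\eps}H+\gamma d .
\]
So each sweep multiplies the bound $d$ by $\gamma$, starting from $d=H$. By \eqref{sweeps}, the resolution leaves $Q(y,\sfa)\le\ell-7\eps/H+\gamma^JH<\ell$. Then $\sfa$ is never played again, a contradiction.

\section{Proof of Lemma~\ref{short}}\label{Ashort}

Take traps $h$ and $g$ with rewards $0$ and $1$, both exiting to a state $y$. The run starts at $h$. At $y$, action $\sfa$ has reward $1/2$ and moves to $h$ or $g$ with equal probability. Action $\sfc$ has reward $\ell/H$ and stays, where $\ell=H/2-2\eps$. As before, $Q(y,\sfc)\ge\ell$ at all times. For small $\eta$, always playing $\sfc$ loses more than $\eps$.

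Let $\xi/2$ be the fraction of the first $m_1$ outcomes of $\sfa$ that equal $g$. By Lemma~\ref{binom}, the warm-up of $h$ and the event $\xi\le1-4\Delta/H$ occur together with probability at least $e^{-16}/32\ge e^{-20}$. In that case, if $\sfa$ completes a batch, then
\[
Q(y,\sfa)<\tfrac12+\gamma\big(\xi H/2+2\eps\big)+2\eps_1\le H/2-\Delta/2<\ell .
\]
So $\sfa$ is played at most $m_1$ times, and Lemma~\ref{forever} applies.

\section{Proof of Lemma~\ref{stale}}\label{Astale}

The hypotheses give $\Delta\le10^{-4}H$ and $X:=m_1\Delta^2/H^2\ge1$. Put
\[
\ell=\frac H2+\Delta,\qquad p=\frac1{\gamma H},\qquad\beta=\frac{H/2+5\Delta}{\gamma H}.
\]
The run starts in a trap $h$ of reward $0$. This exits to a trap $g$ of reward $\ell/H$, which exits to a state $y$. A fourth state $z$ has one action, of reward $0$, leading to $h$. The actions at $y$ are as follows.
\begin{center}
\begin{tabular}{lcl}
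\toprule
Action & Reward & Outcome\\
\midrule
$\sfa$ & $1$ & $h$ with probability $p$, otherwise $y$\\
$\sfb$ (the decoy) & $0$ & $z$ with probability $\beta$, otherwise $h$\\
$\sfc$ & $\ell/H$ & $g$\\
\bottomrule
\end{tabular}
\end{center}
Always playing $\sfc$ has value $\ell>H/2+4\eps$ at $y$. The value of always playing $\sfa$ tends to $H/2$ as $\eta\to0$. The state $y$ is almost surely visited infinitely often. By Lemma~\ref{forever}, it suffices to show that $\sfb$ and $\sfc$ are played finitely often with the stated probability.

Write $Q(y,\sfa)=H/2+x$, and call the run \emph{high} while $x\ge2\Delta$.

\paragraph{Step 1: the other pairs.}
Let $\hat\beta$ be the fraction of the first $m_1$ outcomes of $\sfb$ that equal $z$. Let $E$ be the event that the warm-up of $h$ and $g$ occurs, that $\gamma H|\hat\beta-\beta|\le\Delta$, and that at least $m_1$ of the first $3m_1$ outcomes of $\sfb$ equal $z$. By Chebyshev's inequality, the last two conditions fail with probabilities at most $1/4$ and $3/m_1$. Since $m_1\ge10^8$, we get $\Pr(E)\ge1/4$. The event $E$ is independent of the outcomes of $\sfa$, and we condition on it from now on.

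Induction on the updates gives $v(g)\ge\ell$ and $Q(y,\sfc)\ge\ell$ at all times. After the first batch of $\sfc$, \eqref{warm} gives $Q(y,\sfc)<\ell+2\eps+2\eps_1<H/2+2\Delta$. So $\sfc$ is played at most $m_1$ times while the run is high.

Throughout the first batch of $\sfb$, the state $z$ has been played fewer than $m_1$ times, so $v(z)=H$. Also $0\le v(h)\le2\eps$. This batch therefore succeeds and sets
\begin{equation}\label{decoy}
H/2+4\Delta\le Q(y,\sfb)\le H/2+7\Delta .
\end{equation}
Before play $3m_1+1$ of $\sfb$, the state $z$ has completed a batch, so $v(z)<2\eps+2\eps_1$. By Lemma~\ref{mech}(iv), after $5m_1$ plays we have $Q(y,\sfb)<2\eps+4\eps_1<\ell$. Thus $\sfb$ and $z$ are each played at most $5m_1<m_2$ times in the whole run.

While the run is high, $v(h)\le v(g)\le v(y)$. A target of either trap is then at least $r+\gamma q$, where $r$ is its reward and $q$ its current entry. By \eqref{warm}, the traps produce no successful timesteps after the warm-up.

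Call a successful timestep after the warm-up \emph{external} if it contains no successful type-1 update of $\sfa$. While the run is high there are at most $12$ external timesteps: one for $\sfc$, five each for $\sfb$ and $z$, and the resolution at the $m_2$-th play of $\sfa$. No other resolution occurs in this period.

\paragraph{Step 2: thirteen failures stop the updates of $\sfa$.}
Draw independent blocks of $m_1$ outcomes for the successive batches of $\sfa$, and a separate sequence for its idle plays. This does not change the law of the run. Let $\xi_jp$ be the fraction of block $j$ that equals $h$. Let $x_j$ be the value of $x$ when batch $j$ starts.

For $q=H/2+x$ define
\begin{equation}\label{backup}
B_\xi(q)=1+\gamma(1-\xi p)q=q-\frac{2x+(\xi-1)q}{H}.
\end{equation}
If $Q(y,\sfa)=q$ when the update of batch $j$ is attempted, its target is at least $B_{\xi_j}(q)$.

Let $u(\bar x)=(4\bar x/H-\eps_1)_+$. If $x\le\bar x$ and $\xi\le(1-u(\bar x))_+$, then $q-B_\xi(q)<2\eps_1$. Indeed, the difference is nonpositive if $\xi=0$ or $x\le0$. Otherwise it is at most $2\bar x/H-u(\bar x)/2\le\eps_1/2$.

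Let $F_j(\bar x)$ be the event that $\xi_j,\dots,\xi_{j+12}$ are all at most $(1-u(\bar x))_+$. By Lemma~\ref{binom}, its probability given the history at the start of batch $j$ is at least
\[
f(\bar x):=16^{-13}\exp\big(-26\,m_1p\,u(\bar x)^2\big).
\]
We claim the following.
\begin{quote}
$(*)$ If $x_j\le\bar x$ and $F_j(\bar x)$ occurs, then none of the batches $j,\dots,j+12$ succeeds, and batch $j+13$ does not start while the run is high.
\end{quote}
The first assertion was just shown. Given it, Lemma~\ref{mech}(ii) requires $13$ external timesteps before batch $j+13$ can start. Step~1 allows only $12$.

\paragraph{Step 3: large downward jumps are avoided with constant probability.}
Call batch $j$ \emph{wild} if it starts with $x_j>16\Delta$ and has $\xi_j>1+x_j/4$. For $0<x\le H/2$, Lemma~\ref{binom} and $H\ge10^4$ give
\[
\Pr(\xi_j>1+x/4)\le\exp\Big(-\frac{m_1px^2}{6H}\Big)\le\exp\Big(-\frac{416\,m_1px^2}{H^2}\Big)\le16^{13}f(x).
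\]
Let $I_j$ be the event that batch $j$ starts with $x_j>16\Delta$ and that no earlier batch is wild. By $(*)$, on $I_j\cap F_j(x_j)$ no batch is ever wild, and $I_i$ fails for all $i\ge j+13$. In particular, at most $13$ of the events $I_j\cap F_j(x_j)$ occur in one run. Summing over the index of the first wild batch gives
\[
\Pr(\text{some batch is wild})\le16^{13}\sum_j\Pr\big(I_j\cap F_j(x_j)\big)\le13\cdot16^{13}\Pr(\text{no batch is wild}).
\]
So with probability at least $1/(14\cdot16^{13})$ no batch is wild.

Let $\tau$ be the index of the first batch that starts with $x_\tau\le16\Delta$, and let $\tau=\infty$ if there is none. Let $\Gamma$ be the event that no batch is wild and that $F_\tau(16\Delta)$ occurs if $\tau<\infty$. The event that $\tau=j$ and no batch is wild is determined when batch $j$ starts. Since $p\le2/H$, it follows that
\begin{equation}\label{gamma}
\Pr(\Gamma)\ge\frac{f(16\Delta)}{14\cdot16^{13}}\ge\exp\Big(-75-\frac{52\,m_1}{H}u(16\Delta)^2\Big)\ge e^{-97X}.
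\end{equation}
The last inequality uses $u(16\Delta)\le64\Delta/H$, $H\ge10^4$ and $X\ge1$.

If $\sfa$ is played $m_2$ times, let $\xi'p$ be the fraction of those plays that lead to $h$. If its $m_2$-th play lies in batch $j$, put $\xi''=\xi_j$. Whether a batch covers that play number is known when the batch starts. By Lemma~\ref{binom}, each of $\xi'$ and $\xi''$ is defined and exceeds $1+\Delta/4$ with probability at most
\[
\exp\Big(-\frac{m_1}{3H}\min\Big\{\frac\Delta4,\frac{\Delta^2}{16}\Big\}\Big)\le\exp\Big(-\frac{10^4X}{48}\Big)\le e^{-208X}.
\]
Let $\Gamma'$ be $\Gamma$ with these two events removed. By \eqref{gamma}, $\Pr(\Gamma')\ge\Pr(\Gamma)/2$.

\paragraph{Step 4: on $\Gamma'$ the run stays high.}
Consider an update of $Q(y,\sfa)$ made while the run is high. By $(*)$, a successful type-1 update must come from a batch $j<\tau$. There are three cases.
\begin{itemize}
\item \emph{A type-1 update whose batch was not interrupted by the resolution.} The batch is not wild, so \eqref{backup} leaves $x\ge x_j-2x_j/H-x_j/4>8\Delta$.
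\item \emph{The resolution.} By the first case, $x>8\Delta$ until this moment. By \eqref{decoy}, $\sfb$ has not been played beyond its first batch, so $Q(y,\sfb)\ge H/2+4\Delta$. The resolution does not back up $\sfb$. Hence each backup of $\sfa$ gives at least $B_{\xi'}(H/2+4\Delta)$, which leaves $x\ge4\Delta-8\Delta/H-\Delta/4>3\Delta$.
\item \emph{The type-1 update of the interrupted batch.} It starts from $x>3\Delta$ and has $\xi''\le1+\Delta/4$. So it leaves $x\ge3\Delta(1-2/H)-\Delta/4>2\Delta$.
\end{itemize}
The run therefore stays high forever. By Step~1, $\sfb$ and $\sfc$ are played finitely often.

Removing the conditioning on $E$ and using \eqref{gamma}, we obtain
\[
\Pr(N=\infty)\ge\frac18\exp\Big(-75-\frac{52\,m_1}{H}u(16\Delta)^2\Big).
\]
Finally, $u(16\Delta)=\big(256(\eps+\eps_1)/H-\eps_1\big)_+\le\big(256\eps/H-\eps_1/2\big)_+$, which gives the stated bound.

\end{document}
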